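# Transformers Infer Generic Types in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2024) showed that transformers can type-check a monomorphic C-like language with depth and width $O(\log L+D+H)$, where $L$ is the program length, $D$ its nesting depth and $H$ its inference depth. Practical languages also have generics. Inference then requires unification, which is P-complete and has been a standard example of an inherently sequential problem since 1984.

We prove that unification is highly parallel whenever its answer is small. A system of size $n$ whose solution terms have at most $S$ symbols can be solved with zero error, in linear memory, by an expected $O(\log n+\log S)$ sorts and prefix sums. As a consequence, one fixed transformer block, supplied with random noise and looped $O(\log L+\log S)$ times, computes principal types for programs with generics and unannotated closures. Nesting depth and inference depth are unrestricted. Without noise, $O(\log L\cdot\log(LS))$ loops suffice. Conditional lower bounds show that the term $\log L$ is necessary, that the exponent of $\log S$ cannot be lowered, and that top-level signatures cannot be dropped.

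## 1 Introduction

Language models read and write typed code, and doing so correctly requires knowing types that are never written down. Zhai et al. (2024) began the study of whether a small transformer can compute such information. They construct transformers for parsing, symbol resolution and type analysis in a language called Mini-Husky. Their explanation for efficiency is the *clean code principle*: well-written programs have shallow syntax trees and short inference chains.

This leaves open whether transformers can handle the inference that modern compilers perform. In Mini-Husky every function has a single type. With generics, each call introduces unknown types, and constraints on them flow both forwards and backwards through the program. Solving these constraints is first-order unification (Wand, 1987), which is P-complete (Dwork et al., 1984). Small, shallow transformers therefore cannot solve all instances unless all of P has shallow circuits.

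We show that the hard instances must have enormous types. Let $S$ bound the number of symbols in each inferred type, written out in full. Then depth $O(\log L+\log S)$ suffices. In particular, **every program whose types can be printed in polynomial space is typed in logarithmic depth**, however deeply it is nested and however long its inference chains are.

**Technical Challenges and Our Technique.** There are two obstacles.

- **Equalities are discovered one after another.** Equating two types equates their arguments. By transitivity this can equate other types, and so on. The chain can have linear length even when $S=O(L)$.
- **There is no room for search.** A constant-width transformer holds $O(L)$ numbers. It cannot store a table of all pairs of variables, or even write out all the types.

We keep the constraints as a forest with links between its vertices, and repeat three operations: *fold*, *prune* and *graft*. Progress is measured by the total size of the unknown solution at the roots. The first two operations never increase this quantity, and the third reduces it by a constant factor in expectation. A whole round takes a constant number of sorts and prefix sums.

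**Contributions.**

- **A parallel unification algorithm.** It takes $O(\log(nS))$ sorts and prefix sums on arrays of length $O(n)$, needs no knowledge of $S$, and places no syntactic restriction on the input (Theorem 1). To our knowledge, this is the first polylogarithmic-depth, near-linear-work algorithm for all systems with polynomial-size solutions.
- **Type inference with a constant number of parameters.** One looped block, with weights independent of $L$ and $S$, maps tokens to a principal typing (Theorem 2).
- **Limits on improvement.** We give conditional lower bounds in $L$ and in $S$, and show that inference without top-level signatures is P-hard even for $S=4$ (Theorems 3–5).

## 2 Related Work

**Expressive Power of Transformers.** The closest work is Zhai et al. (2024). Sanford et al. (2024) relate transformers to massively parallel computation (MPC). We use their method for Theorem 3. Their general simulation of MPC needs polynomial width, so our upper bound uses a different simulation. Looped transformers can run programs (Giannou et al., 2023). With logarithmically many loops they recognize regular languages (Merrill and Sabharwal, 2025) and, given $O(L^6)$ padding tokens, context-free languages (Jerad et al., 2026). None of these results gives a shallow construction for unification.

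**Parallel Unification.** Polylogarithmic-time algorithms are known for term matching (Dwork et al., 1984, 1988), monadic terms (Auger and Krishnamoorthy, 1985), and a fixed number of repeated variables (Kanellakis and Revesz, 1989); see also Bellia and Occhiuto (2003). These results restrict the form of the input. Ours restricts only the size of the answer. It includes solvable monadic systems, but not matching problems with exponentially large solutions. For general inputs, Vitter and Simons (1986) obtain a speedup on dense instances, with time still at least linear in the number of vertices. McAllester (2003) uses bounded types to explain the *sequential* efficiency of ML inference.

**Techniques.** Our top-down order of processing comes from Paterson and Wegman (1978) and Martelli and Montanari (1982). Folding is a one-sided version of the operation of Stallings (1983). Grafting uses random mating (Miller and Reif, 1985). Measuring progress on an unknown solution is familiar from recompression (Jeż, 2014). The implementation uses scan primitives (Blelloch, 1989), tree numberings (Tarjan and Vishkin, 1985), tabulation hashing (Zobrist, 1970) and naming by doubling (Karp et al., 1972). The attention constructions build on counting and sorting in RASP (Weiss et al., 2021) and lookup by quadratic scores (Strobl et al., 2025). Our front end uses standard data-parallel methods; compare Hsu (2019).

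## 3 Preliminaries

Write $[m]=\{0,\dots,m-1\}$.

**Attention and Feed-Forward Layers.** We use the encoder layers of Zhai et al. (2024). At position $p\in[L]$, a head averages the values $V_j$ over the positions $j$ that maximize
$$Q_p^\top K_j+\lambda\,\mathbf 1[j>p].$$
Queries, keys and values are linear in the hidden state. A layer consists of such heads followed by a position-wise ReLU network, both with residual connections. Arithmetic is exact and there is no normalization.

The input at position $p$ contains the kind of the token, its identifier number in $[L]$ if it has one, and the positional features $1,p,p^2$. All other coordinates are zero. Unused positions hold blanks.

**Looped Encoder.** A *block* is a fixed sequence of layers with fixed dimension and rational weights. A *pass* is one application of the block. It *halts* by setting a designated flag, after which its output stays unchanged. A *noisy* block receives at each position, before each pass, an independent fair bit and an independent uniform element of $[L]$.

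**Scan Programs.** A scan program is a finite program with a constant number of integer arrays of a common length $m$. Entries have absolute value $m^{O(1)}$. One *step* is any of the following:

- an entrywise addition, subtraction, comparison or conditional selection, with constants and the entry's index available as operands;
- a gather, $C[i]\gets A[B[i]]$;
- computing all prefix sums of an array;
- computing the permutation that stably sorts a nonnegative array;
- filling an array with independent fair bits, or with independent uniform elements of $[R]$, where $m^2\le R\le m^{O(1)}$;
- branching on the first entry of an array.

**Unification.** A *system* is a set of equations of the forms $x=y$ and $x=f(y_1,\dots,y_k)$, where $k\ge0$ and each symbol $f$ has a fixed arity. Its size $n$ is the number of occurrences of variables and symbols. Arbitrary term equations take this form once their subterms are named.

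A *unifier* assigns finite terms to the variables so that all equations hold. It is *most general* if every unifier is a substitution instance of it. We represent a most general unifier as a directed acyclic graph with one leaf for each free variable.

To cover systems with mismatched symbols too, we measure size while ignoring symbols. A *shape* is a finite, nonempty, prefix-closed set $T$ of words over the positive integers. Put $T/w=\{u:wu\in T\}$. A *shape solution* assigns a shape $T_x$ to each variable, such that

- $T_x=T_y$ for each equation $x=y$, and
- $T_{y_i}=T_x/i$ for each equation $x=f(y_1,\dots,y_k)$ and each $1\le i\le k$.

A system is **$S$-bounded** if it has a shape solution with all $|T_x|\le S$. The positions of a term form a shape. Hence a system is $S$-bounded whenever it has a unifier whose terms have at most $S$ symbols each.

## 4 Type Inference and the Target Language: Generic-Husky

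Generic-Husky is a core language that follows Rust's convention: top-level functions have signatures, and types inside bodies are inferred. A program is a sequence of items.

```
type  τ ::= C | C<τ,...,τ>
expr  e ::= literal | x | e(e,...,e) | fn(x,...,x) b | b
block b ::= { s ... s e }
stmt  s ::= let x = e;  |  let x: τ = e;
header  ::= fn f<A,...,A>(x:τ,...,x:τ) -> τ
item    ::= header b  |  header ;
```

Items are visible everywhere, so they may be mutually recursive. Local variables are monomorphic, lexically scoped, and may be shadowed. Items without bodies declare primitives, such as constructors, field projections, case analysis and conditionals. There is no overloading; in particular, the name of a projection determines its signature.

We assume that the input is syntactically valid and that no name repeats among the items or within one parameter list.

In the following example, the type of `v` is fixed only by the code after it.

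```
fn nil<A>() -> List<A>;
fn cons<A>(x: A, r: List<A>) -> List<A>;
fn main<>() -> List<Int> {
    let v = nil();
    let add = fn(y) { cons(y, v) };
    add(1)
}
```

**Type Inference.** Give each expression, binder and type expression $z$ a variable $t_z$. The typing rules are the following equations.

| Phrase | Equations |
|---|---|
| literal $e$ | $t_e=$ its base type |
| use $e$ of a local $x$ | $t_e=t_x$ |
| `let` $x=e$ | $t_x=t_e$, and $t_x=t_\tau$ if annotated with $\tau$ |
| block $b$ ending in $e$ | $t_b=t_e$ |
| closure $e$ with parameters $x_i$ and body $b$ | $t_e=\mathrm{Fn}(t_{x_1},\dots,t_{x_k},t_b)$ |
| call $e=e_0(e_1,\dots,e_k)$ | $t_{e_0}=\mathrm{Fn}(t_{e_1},\dots,t_{e_k},t_e)$ |
| occurrence $\tau$ of a type parameter $A$ | $t_\tau=t_A$ |
| any other type $\tau=C\langle\tau_1,\dots,\tau_k\rangle$, $k\ge0$ | $t_\tau=C(t_{\tau_1},\dots,t_{\tau_k})$ |
| header of $f$ with parameters $x_i:\tau_i$ and result $\tau$ | $t_{x_i}=t_{\tau_i}$ and $t_f=\mathrm{Fn}(t_{\tau_1},\dots,t_{\tau_k},t_\tau)$ |
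| body $b$ of that item | $t_b=t_\tau$, and $t_A=c_A$ for each type parameter, where $c_A$ is a new constant |
| use $e$ of an item $f$ | $t_e=t'_f$ |

If $f$ has type parameters, $t'_f$ belongs to a fresh copy of the equations of its header and of the type expressions in it. Otherwise $t'_f$ is $t_f$. A *typing* is a unifier of this system, and a *principal typing* is a most general one. A program that uses an unbound variable has no typing.

The *instantiation cost* $K$ is the total length of the copied headers. If generic headers have bounded length, then $K=O(L)$. In all cases $K\le L^2$.

## 5 Expressive Power of Transformers for Type Inference

### 5.1 Unification

**Theorem 1.** There is a randomized scan program with arrays of length $O(n)$ that has the following properties on systems of size $n$.

1. Whenever it halts, it returns a most general unifier or correctly reports that there is none.
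2. If the system is $S$-bounded, then for every $0<\delta<1$ it halts within $O(\log(nS/\delta))$ steps with probability at least $1-\delta$.

A deterministic scan program gives the same output guarantee and halts in $O(\log n\cdot\log(nS))$ steps. Neither program is given $S$.

A step takes $O(\log n)$ time on a PRAM with $n$ processors (Cole, 1988). Thus Theorem 1 also gives expected parallel time $O(\log n\cdot\log(nS))$ with linearly many processors.

*Proof Sketch.* Forest edges record that one term is an argument of another, and links record unresolved equalities. Folding merges vertices that have the same address in the same tree. Pruning removes vertices that no link can affect. Every remaining root then has a link, along which it is grafted to another tree with probability $1/4$.

Weight each root by the size of its shape in a fixed solution. Pruning replaces a shape by disjoint parts of it, and grafting removes a quarter of the weight in expectation. The initial weight is at most $nS$. Appendix A gives the full proof.

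### 5.2 Type Inference

**Definition 1 (Code with Bounded Type Size).** Let $\mathrm{GenericHusky}_S$ be the set of programs whose system of equations is $S$-bounded.

This set contains every program that has a typing in which each type has at most $S$ symbols. It also contains ill-typed programs, such as those obtained from the former by replacing an integer literal with a Boolean one.

**Theorem 2.** Fix a constant $\kappa$. There is one noisy block with the following properties, for all sufficiently large $L$ and all programs with at most $L$ tokens and $K\le\kappa L$.

1. Whenever it halts, it outputs the syntax tree, the symbol resolution, and either a principal typing or a correct report that no typing exists.
2. On $\mathrm{GenericHusky}_S$, it halts within $O(\log(LS/\delta))$ passes with probability at least $1-\delta$.
3. Every activation is a rational number with $O(\log L)$ bits.

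A block without noise satisfies 1 and 3, and halts on $\mathrm{GenericHusky}_S$ within $O(\log L\cdot\log(LS))$ passes.

For $S\le L^{O(1)}$, unrolling the noisy block gives an encoder of constant width and depth $O(\log L)$. The condition on $K$ only provides room for the copied headers. Padding the context to length $L^2$ removes it and preserves the depth bounds.

### 5.3 Proof Vehicle: Scan Programs

Two lemmas connect the algorithm to the transformer. They are proved in Appendices B and C.

**Lemma 1.** Fix a scan program and an integer $\kappa$. There is a block, independent of $L$, that for all sufficiently large $L$ performs each step on arrays of length $\kappa L$ in $O(1)$ passes. Its activations have $O(\log L)$ bits. It uses noise only if the program uses randomness.

**Lemma 2.** A deterministic scan program with arrays of length $O(L+K)$ computes the syntax tree, the symbol resolution and the system of Section 4 in $O(1)$ steps. The system has size $O(L+K)$.

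*Proof of Theorem 2.* Run the program of Lemma 2, and reject if a variable is unbound. Then run the appropriate program of Theorem 1 with $n=O(L)$. Apply Lemma 1 to the combined program. ∎

## 6 Lower Bounds

Call a transformer *small* if its dimension is $(\log L)^{O(1)}$ and its weights and activations, including head outputs, are rationals with $(\log L)^{O(1)}$ bits. Its layers may be distinct, may depend on $L$ and $S$, and may receive noise.

It *infers types at $(L,S)$* if it outputs a principal typing with probability at least $2/3$ on every program with at most $L$ tokens and $K\le L$ that has a typing with all types of size at most $S$.

The *one-versus-two-cycles conjecture* (see Ghaffari et al., 2019) concerns randomized MPC protocols with polynomially many machines of $O(m^\gamma)$ words each, for any fixed $\gamma<1$. It states that they need $\Omega(\log m)$ rounds to distinguish one $m$-cycle from two $(m/2)$-cycles.

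**Theorem 3.** Under this conjecture, small transformers that infer types at $(L,4)$ need depth $\Omega(\log L)$.

So the depth in Theorem 2 is conditionally optimal throughout the range $4\le S\le L^{O(1)}$. The next result addresses larger types.

**Theorem 4.** Suppose that, for some $0<\varepsilon<1$, small transformers of depth $(\log L)^{O(1)}(\log S)^{1-\varepsilon}$ infer types at all $(L,S)$. Then for every $\eta>0$, every language in P has polynomial-size circuits of depth $O(n^\eta)$.

Finally, suppose we allow nonrecursive items `fn g(x,y) b` without signatures. As in Hindley–Milner inference, each such item receives its principal type, with the free variables made generic.

**Theorem 5.** For this extension, computing principal typings is P-hard even on typable programs whose types all have size at most 4. If small transformers of polylogarithmic depth infer these types, then P is contained in nonuniform NC.

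Appendix D proves Theorems 3–5.

## 7 Conclusion

When generic functions carry signatures, the depth needed for type inference is controlled by the logarithms of program length and type size. No bound on nesting or on inference chains is needed. The reason is a general fact about unification: its P-completeness requires solutions that are too large to write down, unless P has shallow circuits.

These are results about expressive power for hard-attention encoders, and they do not address training. The time bound does not cover programs whose equations would force infinite types. It remains open whether depth $O(\log L+\log S)$ can be achieved without noise.

## References

- Auger and Krishnamoorthy (1985). A parallel algorithm for the monadic unification problem. *BIT*.
- Bellia and Occhiuto (2003). N-axioms parallel unification. *Fundamenta Informaticae*.
- Blelloch (1989). Scans as primitive parallel operations. *IEEE Trans. Computers*.
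- Cole (1988). Parallel merge sort. *SIAM J. Computing*.
- Dwork, Kanellakis and Mitchell (1984). On the sequential nature of unification. *J. Logic Programming*.
- Dwork, Kanellakis and Stockmeyer (1988). Parallel algorithms for term matching. *SIAM J. Computing*.
- Ghaffari, Kuhn and Uitto (2019). Conditional hardness results for massively parallel computation from distributed lower bounds. *FOCS*.
- Giannou et al. (2023). Looped transformers as programmable computers. *ICML*.
- Hsu (2019). *A data parallel compiler hosted on the GPU*. PhD thesis, Indiana University.
- Jerad, Svete, Hao, Cotterell and Merrill (2026). Context-free recognition with transformers. arXiv:2601.01754.
- Jeż (2014). Context unification is in PSPACE. *ICALP*.
- Kanellakis and Revesz (1989). On the relationship of congruence closure and unification. *J. Symbolic Computation*.
- Karp, Miller and Rosenberg (1972). Rapid identification of repeated patterns in strings, trees and arrays. *STOC*.
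- Mairson (1990). Deciding ML typability is complete for deterministic exponential time. *POPL*.
- Martelli and Montanari (1982). An efficient unification algorithm. *ACM TOPLAS*.
- McAllester (2003). A logical algorithm for ML type inference. *RTA*.
- Merrill and Sabharwal (2025). A little depth goes a long way: the expressive power of log-depth transformers. *NeurIPS*.
- Miller and Reif (1985). Parallel tree contraction and its application. *FOCS*.
- Paterson and Wegman (1978). Linear unification. *JCSS*.
- Sanford, Hsu and Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.
- Stallings (1983). Topology of finite graphs. *Inventiones Mathematicae*.
- Strobl, Angluin, Chiang, Rawski and Sabharwal (2025). Transformers as transducers. *TACL*.
- Tarjan and Vishkin (1985). An efficient parallel biconnectivity algorithm. *SIAM J. Computing*.
- Vitter and Simons (1986). New classes for parallel complexity: a study of unification and other complete problems for P. *IEEE Trans. Computers*.
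- Wand (1987). A simple algorithm and proof for type inference. *Fundamenta Informaticae*.
- Weiss, Goldberg and Yahav (2021). Thinking like transformers. *ICML*.
- Zhai, Zhou, Zhang and Du (2024). Transformers are efficient compilers, provably. arXiv:2410.14706.
- Zobrist (1970). *A new hashing method with application for game playing*. Technical report, University of Wisconsin.

## A Unification Proof

### A.1 The Algorithm

The state consists of a rooted forest of *live* vertices, a set of *links* between distinct live vertices, and a set of *retired* vertices. Edges point from parent to child and are labelled by positive integers. The *address* of a live vertex is the word of labels on the path from its root. Every vertex counts as its own ancestor and descendant.

Initially there is one root for each variable. An equation $x=y$ between distinct variables gives a link. An equation $x=f(y_1,\dots,y_k)$ gives $x$ a new child with label $i$ for each $i$, and that child is linked to $y_i$. There are at most $n$ vertices and at most $n$ links.

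When vertices are *identified*, the resulting vertex inherits all their edges and links. Parallel edges with equal labels become one edge, and links from a vertex to itself are deleted. Write $\bar x$ for the vertex into which the variable $x$ has been merged.

Repeat the following round.

1. **Fold.** In each tree, identify all vertices that have the same address.
2. **Prune.** Retire every vertex that has no ancestor incident to a link. Retired vertices keep their outgoing edges but leave the forest. If no live vertex remains, go to Finish.
3. **Graft.** Every root $r$ now has a link. Choose one, and let $t(r)$ be its other endpoint. If some $t(r)$ lies in the tree of $r$, reject. Otherwise flip a fair coin for each tree. Identify $r$ with $t(r)$ whenever the tree of $r$ shows tails and the tree of $t(r)$ shows heads.

Each operation leaves a forest. Children of live vertices are live, and linked vertices are never retired.

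**Finish.** Reject if there are equations $x=f(\dots)$ and $x'=f'(\dots)$ with $\bar x=\bar x'$ and $f\ne f'$. Otherwise, for each equation $x=f(y_1,\dots,y_k)$, give $\bar x$ the symbol $f$ and the arguments $\bar y_1,\dots,\bar y_k$. Treat the remaining vertices as distinct free variables, and output this graph.

### A.2 Correctness

For a term $s$, write $s/w$ for its subterm at position $w$. A *valuation* $\sigma$ assigns terms to all vertices, or shapes to all vertices, so that

- linked vertices have equal values, and
- $\sigma(v)=\sigma(u)/i$ for every edge $u\to v$ with label $i$.

Every unifier and every shape solution gives a valuation of the initial state. The algorithm only identifies vertices with equal values. In Fold, both have value $\sigma(r)/w$ for the same root $r$ and word $w$. In Graft, they are linked. So each initial valuation induces a valuation of every later state.

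**Rejection is correct.** A rejection in Graft would give $\sigma(r)=\sigma(r)/w$ with $w$ nonempty, which is impossible for a finite term. A rejection in Finish would give one term two different head symbols. In either case there is no unifier.

**The output is a unifier.** At Finish no links remain, so the endpoints of every original link have been identified. Thus $x=y$ implies $\bar x=\bar y$. Likewise, $x=f(y_1,\dots,y_k)$ gives an edge labelled $i$ from $\bar x$ to $\bar y_i$.

A vertex retires immediately after a Fold, so it then has at most one outgoing edge with each label. It is never identified again. Hence all equations at a given vertex specify the same arguments.

Every edge leads either to a vertex retired in a later round, or to a deeper vertex retired in the same round. So the graph is acyclic. Unfolding it at $\bar x$ defines a term $\theta(x)$, and $\theta$ satisfies all equations.

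**The output is most general.** Let $\sigma$ be any unifier, viewed as a valuation of the final state. Let $\rho$ send each free-variable vertex $u$ to $\sigma(u)$. Induction from the leaves of the output graph gives $\sigma(x)=\rho(\theta(x))$ for every $x$.

### A.3 The Number of Rounds

Fix a shape solution with all sizes at most $S$, and let $T$ be the induced valuation. Define
$$\Phi=\sum_{r\text{ a live root}}|T(r)|,$$
and set $\Phi=0$ once the algorithm halts. Initially $\Phi\le nS$, and $\Phi\ge1$ while the algorithm is running.

*Fold leaves $\Phi$ unchanged*, because it preserves the roots.

*Prune does not increase $\Phi$.* Consider a tree with root $r$. After pruning, its roots are its topmost linked vertices $v_1,\dots,v_k$. Let $w_1,\dots,w_k$ be their addresses. The tree is folded, so if $w_i$ were a prefix of $w_j$, then $v_i$ would be an ancestor of $v_j$. For $i\ne j$ this is impossible. The sets $\{w_iu:u\in T(v_i)\}$ are therefore disjoint subsets of $T(r)$, and
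$$\sum_i|T(v_i)|\le|T(r)|.$$

*Graft multiplies $\Phi$ by at most $3/4$ in expectation.* Unless it rejects, it removes each root with probability $1/4$ and creates no new root.

The implementation below may abandon a round and leave the state unchanged. This happens with probability at most $1/2$, independently of the coins. Writing $\Phi_j$ for the value after $j$ rounds, we get
$$\mathbb E[\Phi_{j+1}\mid\text{state after round }j]\le\left(\tfrac12+\tfrac12\cdot\tfrac34\right)\Phi_j=\tfrac78\Phi_j.$$
By Markov's inequality, the algorithm is still running after $j$ rounds with probability at most $nS(7/8)^j$. This is at most $\delta$ for $j\ge8\ln(nS/\delta)$.

### A.4 A Round in a Constant Number of Steps

**Grouping.** Suppose records have keys consisting of $O(1)$ integers. Sort them by key and flag the first record of each group, its *leader*. Prefix sums of the flags number the groups, and a stable sort by flag lists their starting positions.

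With gathers and prefix sums, each record can then obtain its leader's data, the sum of any field over its group, and the sum over earlier members of its group. Sorting by original index restores the order. Grouping messages together with their destinations also delivers one message, or the sum of all messages, to each destination. All of this takes $O(1)$ steps.

**Forest representation.** Each live vertex stores its parent, the label of its incoming edge, its number of descendants $\operatorname{sz}(v)$, and its index $\operatorname{pre}(v)$ in a preorder traversal of the forest. Given vertex weights $a(u)$, two kinds of sum take $O(1)$ steps.

- The *subtree sum* at $v$ adds the weights of its descendants. It is a difference of two prefix sums in preorder.
- The *path sum* at $v$ adds the weights of its ancestors. Place $+a(u)$ at index $\operatorname{pre}(u)$ and $-a(u)$ at index $\operatorname{pre}(u)+\operatorname{sz}(u)$, and read the prefix sum at $\operatorname{pre}(v)$.

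Path sums give each vertex its depth, its root and its number of linked ancestors.

**Renumbering.** After changing the forest, we need a new preorder. Order siblings by array index, and regard the roots as siblings. In the new forest put
$$o(u)=\mathbf 1[u\text{ is not a root}]+\sum_{u'\text{ an earlier sibling of }u}\operatorname{sz}(u').$$
Then $\operatorname{pre}(v)$ is the path sum of $o$ at $v$.

It therefore suffices, for each operation, to compute the new parents, the new sizes and arbitrary new path sums *using the old numbering*. For the initial forest, which has height at most one, these are immediate.

**Fold.** For each pair (depth, label) that occurs, let the leader of its group draw a uniform number in $[R]$. Give each nonroot vertex the number of its pair as weight, and give roots weight zero. Let $h(v)$ be the path sum. Group the vertices by
$$(\text{root of }v,\ \text{depth of }v,\ h(v)),$$
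and write $\ell(v)$ for the leader of $v$.

Vertices with the same root and address land in the same group. If two addresses of equal length differ, some random number occurs in one sum and not in the other. Their sums then agree with probability at most $1/R$. So the grouping is exactly the desired one, except with probability at most $\binom n2/R<1/2$.

We verify the grouping. For each nonroot $v$, check that $v$ and $\ell(v)$ have equal labels and that their parents lie in the same group. The correct grouping passes. Conversely, if all checks pass, induction on depth shows that the members of each group have equal addresses. If any check fails, abandon the round.

The new forest consists of the leaders. The new parent of a leader is the leader of its old parent. The old path to a leader maps bijectively onto its new path. So the new path sum of $a$ is the old path sum of $a\circ\ell$.

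A leader $u$ is a new descendant of a leader $c$ exactly when the old ancestor of $u$ at the depth of $c$ belongs to the group of $c$. Hence
$$\operatorname{sz}_{\rm new}(c)=\sum_{v:\ \ell(v)=c}\#\{\text{leaders in the old subtree of }v\}.$$
This is one subtree sum followed by one grouping.

**Prune.** A path sum determines which vertices retire. Survivors keep all their descendants, so their sizes are unchanged. A survivor whose parent retires becomes a root. New path sums are old path sums with weight zero on retired vertices.

**Graft.** Grouping the link endpoints selects $t(r)$. Call $r$ *moved* if it is identified with $t(r)$. Delete each moved root and make $t(r)$ the parent of its children. Trees that receive grafts do not move.

The new size of a remaining vertex is therefore the old subtree sum of the weights
$$1+\sum_{r\text{ moved},\ t(r)=u}(\operatorname{sz}(r)-1).$$
For a new path sum, give moved roots weight zero and take old path sums. At each vertex whose old root $r$ moved, add the old path sum at $t(r)$.

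After each identification, gathers update the link endpoints and the pointers $\bar x$. Finish needs only these pointers and one grouping of the input equations. This proves the randomized part of Theorem 1.

### A.5 The Deterministic Version

We now allow $O(\log n)$ steps per round and keep only parent pointers and labels.

For Fold, give each root a unique name, different from all labels, and treat it as its own parent. Name every other vertex by its label. At stage $j=0,1,\dots$, rename each $v$ by grouping on the pair consisting of its name and the name of its $2^j$-th ancestor. After $\lceil\log_2n\rceil+1$ stages, two names agree exactly when the roots and addresses agree. Prune and root finding use pointer jumping.

For Graft, let $g(r)$ be the root of $t(r)$. Unless we reject, $g$ has no fixed point. Each component of its functional graph therefore contains one cycle, of length at least two. Pointer jumping with minima finds the least-indexed root on each cycle. Keep these roots, and identify every other root $r$ with $t(r)$. Resolve chains of identifications by pointer jumping. Removing the outgoing arrows of the kept roots makes $g$ acyclic, so the result is a forest.

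We have $|T(r)|=|T(t(r))|\le|T(g(r))|$. Thus all roots on a cycle have equal weight. Each kept root can be paired with a moved root of the same weight on its own cycle, so Graft at least halves $\Phi$.

There are at most $\log_2(nS)+1$ rounds, and Section A.2 applies unchanged. This completes the proof of Theorem 1. ∎

## B Transformer Simulation Proof

We prove Lemma 1. Store an array as $\kappa$ rows of length $L$. Store each entry modulo $L^c$ as $c$ *digits* in $[L]$, where the constant $c$ is large enough to represent all signed values that arise. Each position then holds a constant number of digits.

Intermediate results go into fresh scratch coordinates. Feed-forward layers compute affine maps, absolute values, and the integer comparison
$$\mathbf 1[x>y]=\operatorname{ReLU}(x-y)-\operatorname{ReLU}(x-y-1).$$
A head with score $j$ reads $L-1$ from the last position. Each construction below uses $O(1)$ layers whose weights do not depend on $L$.

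**Lookup and division.** Suppose a position holds $x$ and $y>0$. The score
$$2xj-yj^2=x^2/y-y(j-x/y)^2$$
selects the position nearest to $x/y$. Taking $y=1$ and a digit $x$ reads any coordinate of position $x$, including $x^2$. In general, the head returns the nearest integer to $x/y$ whenever that integer is unique and lies in $[L]$.

**Arithmetic and gather.** For digits $x,y$, we obtain
$$xy=\tfrac12\left(x^2+y^2-|x-y|^2\right).$$
In particular, we can multiply a digit by a bit, which gives conditional selection.

For an integer $0\le P<L^2$, its high digit $h$ is the unique nearest integer to $(P-(L-1)/2)/L$. Its low digit is $P-h(L-1)-h$. This provides carries, and hence all entrywise instructions. To gather, read the requested column in every row and select the requested row.

**Prefix sums.** Consider a row of digits $a_j$, and let $P=\sum_{j\le p}a_j$. A head with score $-\mathbf 1[j>p]$ returns $u=P/(p+1)$. By averaging the indicator of position zero, it also returns $e=1/(p+1)$.

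Write $P=q(p+1)+r$ with $0\le r\le p$. Both $q$ and $r$ are digits, and
$$u-\frac{1-e}{2}=q+\frac{r-p/2}{p+1}.$$
The last fraction has absolute value less than $1/2$, so a lookup gives $q$. Division gives $r=(u-q)/e$. We then form $P=qp+q+r<L^2$ and split it into digits.

For a full array, do this for each digit and each row, combine the digits with carries, and add the totals of earlier rows.

**Search.** Suppose position $j$ holds a key $k_j\in[L]\cup\{-1\}$. Its square is available by lookup. For an integer query $x$, use the score
$$2(x+\tfrac14)k_j-k_j^2.$$
This selects all positions whose key is closest to $x+1/4$. The closest key value is unique, and it equals $x$ if $x$ occurs. The head returns that key, so we can test whether $x$ occurs. It also averages any other coordinate over the selected positions.

**Sorting.** It suffices to sort stably by one digit and repeat from the least significant digit to the most significant. Within a row, the score
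$$2k_pk_j-k_j^2-\mathbf 1[j>p]$$
selects $J_p=\{j\le p:k_j=k_p\}$.

Let $\mu_p$ be the mean of $J_p$. It equals $p$ if $J_p=\{p\}$, and is at most $p-1/2$ otherwise. Hence
$$f_p=\operatorname{ReLU}(1-2(p-\mu_p))$$
indicates the first occurrence of each key. The mean of $f$ over $J_p$ is $z=1/|J_p|$, and division gives $|J_p|-1=(1-z)/z$.

Next, let position $p$ search for the key $p$ and average $f$. The same division, together with the occurrence test, gives the number of occurrences of $p$ in the row.

These histograms, their prefix sums and lookups give each entry its stable rank. The rank is the sum of three numbers: the number of smaller keys in all rows, the number of equal keys in earlier rows, and $|J_p|-1$.

Finally, move each entry's index to its rank. For each pair of a source row and a target row, an entry headed for that target row uses its destination column as key. All other entries use key $-1$ and value zero. Position $p$ searches for $p$ and keeps the result if the key occurs.

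**Randomness and control.** The noise supplies fair bits and uniform digits. Take $R=L^3$, which is at least $(\kappa L)^2$ for large $L$. A random array is then filled in $O(1)$ passes.

Every position stores the program counter. In each pass, the block evaluates all of the finitely many instructions and selects the result of the current one. Arithmetic is modulo $L^c$ and out-of-range gathers return zero, so unselected results also consist of digits. Branches read position zero. In the halting state nothing changes.

The last layer writes the new state and clears each scratch coordinate $z$ by adding $\operatorname{ReLU}(-z)-\operatorname{ReLU}(z)$.

Between passes, all stored values are polynomially bounded integers. Within a pass, heads average only such integers, and only a constant number of further operations are applied. All activations therefore have $O(\log L)$ bits. ∎

## C Front-End Proof

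We prove Lemma 2, using the grouping operations of Section A.4.

**Brackets.** In a well-bracketed sequence, define the *level* of an entry as the number of opening brackets at or before it, minus the number of closing brackets strictly before it. Sort stably by level. Each matching pair now forms a contiguous run with the entries directly inside it.

A prefix count of opening brackets numbers these runs. Grouping then gives each bracket its partner and each other entry its innermost enclosing pair. Counting separators within a run splits it into segments. Grouping by segment gives each token its segment number and the positions of the segment's terminator and its `=` token, if any.

**Syntax tree.** Apply this to `()`, `{}` and `<>`. Items start at the level-zero `fn` tokens, so a prefix count assigns tokens to items. The role of each bracket is determined as follows.

- A `(` opens closure parameters after `fn`, item parameters after `>`, and call arguments otherwise.
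- A `{` opens an item body at level one, a closure body after `)`, and a plain block otherwise.
- A `<` opens type parameters if it stands two tokens after `fn`, and type arguments otherwise.

The role of an identifier follows from the preceding token and the role of its enclosing pair.

Store each phrase at its last token. Only $O(1)$ phrases end at any token. List elements end just before their segment's terminator, and a callee ends just before the opening parenthesis. An annotation in a `let` ends just before `=`, and a result type ends just before the item's body or semicolon. All other children are binders or bracketed parts of their parent. So a constant number of gathers and groupings gives each phrase its parent and its rank among its siblings.

**Symbol resolution.** Treat type names and value names separately. The scope of each binder is an interval:

- the whole program, for an item name;
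- the item, for a type parameter;
- the body, for a value parameter;
- the part of the block from the statement's semicolon onwards, for a `let`.

These intervals are nested or disjoint. Create an opening and a closing event for each scope, and one event for each use. Sort the events by name and then by position. The result is well bracketed, and the innermost pair around a use belongs to its binder. The bracket procedure finds this pair. An unbound type name is a constructor, and an unbound value name is an error.

**Equations.** Store an equation as one record for its head and one for each argument. Each phrase produces $O(1)$ records for its own equations and for its place in its parent's equation. So each token produces $O(1)$ records.

For each use of a generic item, prefix sums allocate a segment as long as the item's header. Flagging the segment starts and grouping tells each slot its owner and its offset. The slot gathers the header records at that offset and tags their variables with the owner. A final grouping replaces tagged variables by integer names. There are $O(L+K)$ records in total. ∎

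## D Lower Bound Proofs

**Evaluating a layer.** Let $w=(\log L)^{O(1)}$ bound the dimension and all bit lengths. A head can be evaluated by computing all $L^2$ scores, taking a maximum for each query, and averaging the selected values.

To keep partial sums short, approximate each summand within $2^{-2w-2}$. Distinct rationals with denominators below $2^w$ differ by more than $2^{-2w}$. So continued fractions recover the exact average in time polynomial in $w$.

A layer therefore has Boolean circuits of polynomial size and polylogarithmic depth. As in Sanford et al. (2024), it also takes $O(1)$ MPC rounds with $O(L^{1/2})$ words per machine. Use one machine for each pair of positions, and broadcast and aggregate along trees of degree $L^{1/4}$.

All three reductions use the declarations

```
fn any<A>() -> A;
fn same<A>(x: A, y: A) -> Int;
```

The statement `let v = any();` introduces an unconstrained type, and `let u = same(v,w);` equates two types. Each program below has length and instantiation cost $O(m)$. We pad it to a length $L=\Theta(m)$ with $K\le L$.

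**Proof of Theorem 3.** Given a union of cycles on $m$ vertices, write a function that introduces one variable for each vertex, calls `same` for each edge, and returns an integer literal. All types in the principal typing have size at most 4. Two vertices receive the same type variable exactly when they are connected.

The tokens can be written, and the resulting types compared, in $O(1)$ MPC rounds. A transformer of depth $d$ therefore gives an $O(d+1)$-round protocol that distinguishes one cycle from two. ∎

**Proof of Theorem 4.** We adapt the reduction of Dwork et al. (1984) and track the size of its solution. Take a fan-in-two circuit with $m$ gates, counting inputs, and depth $d\ge1$. By De Morgan's laws, at a constant-factor cost in size, we may assume that it is monotone in the input literals. We also assume that every gate has a path to the output.

Give each gate $g$ variables $a_g,b_g$, and each AND gate a further variable $c_g$. Associate a pair of variables with each wire entering a gate $h$:

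- if $h$ is an OR gate, both wires get $(a_h,b_h)$;
- if $h$ is an AND gate, the first gets $(a_h,c_h)$ and the second gets $(c_h,b_h)$.

For each non-output gate $g$, let $(p_1,q_1),\dots,(p_k,q_k)$ be the pairs on its outgoing wires, and impose
$$a_g=\mathrm{Tup}(p_1,\dots,p_k),\qquad b_g=\mathrm{Tup}(q_1,\dots,q_k).$$
For each true input literal $g$, impose $a_g=b_g$. By induction from the inputs, every unifier equates $a_g$ and $b_g$ at every true gate.

We now construct a unifier $\theta$, working backwards from the output gate $o$. Send $a_o$ and $b_o$ to the same type variable if $o$ is true, and to distinct type variables otherwise. At every other gate, define $\theta(a_g)$ and $\theta(b_g)$ by the displayed equations. At an AND gate, set $\theta(c_g)=\theta(a_g)$ if its first input is true, and $\theta(c_g)=\theta(b_g)$ otherwise.

We claim that $\theta(a_g)=\theta(b_g)$ at every true gate $g$. This holds at $o$. For any other true $g$, consider a wire from $g$ to $h$. If $h$ is true, all variables of $h$ have the same value, by backward induction and the choice of $\theta(c_h)$. If $h$ is false, it is an AND gate whose only true input is this wire, and the choice of $\theta(c_h)$ equates the wire's pair. So the pairs on all outgoing wires agree, which proves the claim.

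Thus $\theta$ is a unifier. It follows that the principal types of $a_o$ and $b_o$ are variables, and that they are equal exactly when the circuit accepts. The terms of $\theta$ have height at most $d$ and arity at most $2m$, so their size is at most $(2m+1)^d$.

Express this system using `any`, `same`, and one declared generic tuple constructor for each non-output gate. Each constructor is used twice, so the length and instantiation cost are $O(m)$. The types of the function instances are larger by at most a constant factor, giving $\log S=O(d\log m)$. Each input literal affects one token: we write `same(a_g,b_g)` if it is true and `same(a_g,a_g)` otherwise.

The assumed transformer now gives a randomized circuit of polynomial size and depth $d^{1-\varepsilon}(\log m)^{O(1)}$. Take the majority of $O(m)$ independent copies, so that the error is below $2^{-m}$. By a union bound, some fixed choice of noise is correct on all inputs.

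Hence every circuit of size $m$ and depth $d$ has an equivalent circuit of size $m^{O(1)}$ and depth $d^{1-\varepsilon}(\log m)^{O(1)}$. Applying this a constant number $j$ of times keeps the size polynomial and gives depth $d^{(1-\varepsilon)^j}(\log m)^{O(1)}$. Languages in P have circuits with $m,d\le n^{O(1)}$, so a sufficiently large $j$ gives depth $O(n^\eta)$. ∎

**Proof of Theorem 5.** Computing with principal types in this way follows the approach of Mairson (1990). Given a monotone circuit with $m$ gates and values for its inputs, write one item for each gate, in topological order. Below, `g1` and `g2` are the predecessors of `g`.

```
true input:   fn g(x,y) { same(x,y) }
false input:  fn g(x,y) { same(x,x) }
OR gate:      fn g(x,y) { let u = g1(x,y); g2(x,y) }
AND gate:     fn g(x,y) { let z = any(); let u = g1(x,z); g2(z,y) }
```

By induction, the principal type of `g` is $\mathrm{Fn}(\alpha,\alpha,\mathrm{Int})$ if the gate is true and $\mathrm{Fn}(\alpha,\beta,\mathrm{Int})$ if it is false. Indeed, a call to a true gate equates the types of its arguments, and a call to a false gate imposes no constraint on them. The OR body equates the types of `x` and `y` when either predecessor is true. The AND body does so only when both are.

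Every type has size at most 4, and the type of the output item gives the value of the circuit. The reduction uses logarithmic space, and monotone circuit evaluation is P-complete. Finally, a small transformer of polylogarithmic depth gives polynomial-size circuits of polylogarithmic depth, with the noise fixed as in the preceding proof. ∎
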